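# The maximum and the minimum of 1/f noise repel each other

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far apart the maximum and the minimum of the circular $1/f$-noise model lie. Their angular distance $\theta$ has a limit law in the large-size limit, and its density vanishes at the origin like $\theta^2\ln^2|\theta|$. We find the expansion up to a power-law error; its first two coefficients are averages over the law of the span. When both extremes are conditioned to be large, their positions become distributed as the eigenvalues of a $2\times2$ Haar unitary matrix. Both facts follow from one formula. We prove it in every dimension, for Gaussian fields that are the independent sum of a star-scale invariant field and a Hölder field. For this class it establishes the joint/marginal tail ratio conjectured by Cao and Le Doussal, with an extra weight when the variance is not constant.

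---

A single extreme of a logarithmically correlated Gaussian field is well understood. Its value converges to a Gumbel variable shifted by the logarithm of a critical multiplicative chaos, and its position is a sample from that chaos [1–3]. The limit law has the Carpentier–Le Doussal tail [4,5]. For the circular model the law was predicted in [6] and obtained for the chaos in [7,8]. There are also predictions for the position of the extreme [9] and for the attraction between the two deepest minima [10].

Less is known about opposite extremes. Their joint convergence was proved for branching Brownian motion in [11]. Cao and Le Doussal [12] computed by replicas the joint law of their *values* in the circular model, and conjectured a formula for the joint tail in any logarithmic random energy model. The joint law of their *positions* does not seem to have been considered.

This Letter shows that the two positions repel like two equal Coulomb charges, with a squared logarithmic correction. The amplitude of the repulsion is fixed by the joint law studied in [12], and the conjectured tail ratio is the partition function of the two charges.

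The proofs view the chaos from one of its own points, as in [13]. The linear factors that appear are the counterpart of the critical insertion of Liouville theory [14]. The passage from the lattice to the limit uses a version of the concentric decomposition of [3].

***Model and main results.*** For even $M$, the circular model is
$$V(z)=\Re\sum_{-M/2\le k<M/2,\ k\ne0}|k|^{-1/2}(u_k+iv_k)e^{ikz},\qquad z\in\tfrac{2\pi}{M}\mathbb Z/2\pi\mathbb Z,$$
with $u_k,v_k$ independent standard Gaussians.

Fix $\beta\in(1,\infty]$ and independent standard Gumbel variables $G_\pm(z)$. Let $x_\pm^M$ and $m_M+a^M_\pm$ be the position and the value of the maximum of $\pm V+G_\pm/\beta$. For $\beta=\infty$ these describe the two extremes of $V$. For finite $\beta$, the points $x^M_\pm$ are samples from the Gibbs weights $e^{\pm\beta V}$.

Below, $\gamma$ is Euler's constant and $\delta$ is a small positive constant that may change from line to line.

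**Theorem 1.** *For a suitable deterministic $m_M$, the vector $(x^M_\pm,a^M_\pm)$ converges in law to a limit $(x_\pm,a_\pm)$ that does not depend on $\beta$. Here $a_+$ is distributed as the sum of two independent standard Gumbel variables. Let $\Delta=a_++a_-$ be the fluctuation of the span.*

*(i) As $\theta\to0$, the density of $\theta=x_+-x_-$ with respect to $d\theta/2\pi$ is*
$$\theta^2\left[A_2\ell^2+A_1\ell+A_0+O(|\theta|^\delta)\right],\qquad \ell=-2\ln|\theta|, \tag{1}$$
*where $A_2=\mathbb E\,e^{-\Delta}$, $A_1=\mathbb E[(\Delta+1-4\gamma)e^{-\Delta}]$, and $A_0$ is a constant.*

*(ii) As $a\wedge b\to\infty$, the density of $(a_+,a_-)$ at $(a,b)$ is*
$$e^{-a-b}\Big[2(a-1-2\gamma)(b-1-2\gamma)+\tfrac{2\pi^2}{3}-4+O\big(ab\,e^{-\delta(a\wedge b)}\big)\Big]. \tag{2}$$
*Given these values, the law of $(x_+,x_-)$ tends in total variation to $|e^{ix}-e^{iy}|^2\,dx\,dy/8\pi^2$.*

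In particular $\mathbb P(|\theta|\le r)\sim\frac{4A_2}{3\pi}r^3\ln^2r$. The replica formula of [12], which we do not use, would give $A_2=S_1(1,1)\approx1.24$.

We now describe the general setting. Let $D$ be the circle, or a compact convex subset of $\mathbb R^d$ with non-empty interior. Let $k\in C^{d+2}$ be radial and positive definite, supported in the unit ball, with $k(0)=1$. Let $Y_t$ be the centred Gaussian field with independent increments in $t$ and covariance
$$K^*_t(x-y)=2\int_0^t k\big(e^{s/d}(x-y)\big)\,ds,$$
periodised in the case of the circle. The field $Y=Y_\infty$ is star-scale invariant, with critical inverse temperature $1$.

Call $X=S+Y$ *admissible* if $S$ is an independent centred Gaussian field on $D$ with Hölder covariance. Its covariance is $K(x,y)=-2d\ln|x-y|+O(1)$. We check at the end that this class contains the circular field, with $K=-2\ln|e^{ix}-e^{iy}|$. It also contains every non-degenerate field for which $K+2d\ln|x-y|$ is smooth, such as the planar Dirichlet free field in the bulk.

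Let $\nu_\pm$ be the critical chaos of $\pm Y$, with any common normalisation, and set
$$\mu_\pm=e^{\pm S}\nu_\pm,\qquad Z_\pm=\mu_\pm(D),\qquad w=\exp(-e^{-a}Z_+-e^{-b}Z_-).$$
Given $X$, let $(x_\pm,a_\pm)$ be the highest points of two independent Poisson processes with intensities $\mu_\pm(dx)e^{-v}dv$. Their joint law is
$$e^{-a-b}\,\mathbb E[\mu_+(dx)\mu_-(dy)\,w]\,da\,db. \tag{3}$$
The joint distribution function of $(a_+,a_-)$ is $\Phi(a,b)=\mathbb E\,w$.

**Theorem 2.** *Let $V$ be the circular model, or the field $S+Y_L$ on $D\cap e^{-L/d}\mathbb Z^d$ with $D\subset\mathbb R^d$ and integer $L\to\infty$. For each $\beta\in(1,\infty]$ and suitable $m_M$, the vector $(x^M_\pm,a^M_\pm)$ converges in law to (3).*

The main result describes (3). Put $\langle a\rangle=1+|a|$ and
$$\varepsilon(a,b)=(1\wedge e^{-\delta(a\wedge b)})(1\wedge e^{2a})(1\wedge e^{2b}).$$

**Theorem 3.** *Let $X$ be admissible. There are constants $c_1>0$ and $c_0$ such that the following holds with*
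$$\sigma(x)=c_1e^{\operatorname{Var}S(x)/2},\qquad c(x)=c_0-\operatorname{Var}S(x),\qquad \ell=K(x,y).$$
*The law (3) has a density $\sigma(x)\sigma(y)e^{-\ell-a-b}H$. Uniformly for $a,b\in\mathbb R$ and $x\neq y$ in a compact subset of the interior of $D$,*
$$\begin{aligned}H={}&\Phi(a,b)\big[(a+\ell+c(x))(b+\ell+c(y))-\ell\big]\\&+(a-b)\Phi_1-\Phi_2+O\big(\langle a\rangle\langle b\rangle|x-y|^\delta\varepsilon(a,b)\big),\end{aligned} \tag{4}$$
*where $\Phi_1,\Phi_2$ depend only on $(x,a,b)$ and are $O(\varepsilon(a,b))$.*

**Corollary.** *For admissible $X$ and $y\to x$ in the interior of $D$, the density of $(x_+,x_-)$ is*
$$\sigma(x)\sigma(y)e^{-\ell}\Big[\ell^2\,\mathbb E e^{-\Delta}+\ell\,\mathbb E\big[(\Delta+1+2c(x))e^{-\Delta}\big]+A_0(x)+O(|x-y|^\delta)\Big]. \tag{5}$$
*It is therefore of order $|x-y|^{2d}\ln^2|x-y|$.*

*As $a\wedge b\to\infty$, the joint density of $(a_+,a_-)$ divided by the product of its marginals tends to*
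$$R=\frac{\iint_{D^2}e^{-K(x,y)}\sigma(x)\sigma(y)\,dx\,dy}{\big(\int_D\sigma\big)^2}. \tag{6}$$
*The conditional law of the positions tends in total variation to the normalised integrand.*

For constant variance, (6) is the formula $R=\lim M^{-2}\sum_{z,z'}e^{-\operatorname{Cov}(V(z),V(z'))}$ conjectured in [12].

***The chaos seen from one of its points.*** Write $\rho_t=e^{-t/d}$. We use the following standard facts [15,16].

- The measures $\nu_\pm$ are non-atomic and jointly stationary, and are local functions of $Y$. Their restrictions to sets at distance greater than $1$ are therefore independent.
- The mass of a ball has finite moments of every order $p<1$, negative orders included, and infinite mean.
- We have $\nu_\pm=e^{\pm Y_t-t}\nu^t_\pm$. The pair $\nu^t_\pm$ is independent of $Y_t$, and has the law of $e^{-t}$ times the image of $\nu_\pm$ under $z\mapsto\rho_tz$. On the circle, this identifies the law on short arcs.

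The last two facts and Cauchy–Schwarz give, for a ball $A$ of bounded radius $\rho$,
$$\mathbb E\,\mu_\pm(A)^{1/2}\le C\rho^{d/2}. \tag{7}$$

In this section we work on $\mathbb R^d$ and write $\nu=\nu_+$. Let $\mathbf Q$ be its Palm measure, which has infinite mass. It is characterised by
$$\mathbb E\int\nu(dx)F(x,Y(x+\cdot))=\int dx\,\mathbf Q[F(x,Y)],\qquad F\ge0. \tag{8}$$
Let $B_0,B,N$ be the centred balls of radii $\frac12,3,5$. Fix a small $\alpha>0$ such that $S\in C^\alpha$, and let $\|f\|$ be the $C^\alpha$ norm on $N$. Define
$$h(u,f)=\mathbf Q\Big[\exp\Big(-e^{-u}\int_Be^f d\nu\Big)\Big],\qquad h(u)=h(u,0).$$

**Lemma 1.** *There are $c_1>0$ and $c_0$ such that, for all $u\in\mathbb R$ and all $f$ with $f(0)=0$,*
$$|h(u,f)-c_1(u+c_0)|\le Ce^{2\|f\|-\delta u},\qquad h(u,f)\le C(\langle u\rangle+\|f\|).$$

*Proof.* Average the root over $B_0$ in (8). With $T(u)=\mathbb E[\nu(B_0)\wedge e^u]$, this gives
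$$h(u)\le CT(u),\qquad \mathbf Q\big[e^{-e^{-u}\nu(B)}\nu(A)^{1/2}\big]\le CT(u)\,\mathbb E\,\nu(A+B_0)^{1/2} \tag{9}$$
for any $A$ disjoint from $B$. The second bound uses that $A+B_0$ is at distance at least $2$ from $B_0$. Moreover $T(u)\le C_\epsilon e^{\epsilon u}$ for every $\epsilon\in(0,1)$.

Next we change scale. By the scaling relation and Girsanov's theorem, $\nu$ is distributed under $\mathbf Q$ as $e^{Y_s+K^*_s-2s}$ times the image of an independent $\mathbf Q$-sample under $z\mapsto\rho_sz$. Hence
$$\mathbf Q\Big[\exp\Big(-e^{-u}\int_{\rho_sB}e^fd\nu\Big)\Big]=\mathbb E\,h\big(u-Y_s(0),\,f(\rho_s\cdot)+F_s\big), \tag{10}$$
where $F_s=(Y_s+K_s^*)(\rho_s\cdot)-(Y_s+K_s^*)(0)$. The norm $\|F_s\|$ has Gaussian tails, uniformly in $s$.

Put $\Xi=\|f\|+\sup_B|Y_s+K_s^*-2s|$, so that $\mathbb Ee^{\Xi}\le Ce^{\|f\|+Cs}$. Use $1-e^{-m}\le\sqrt m$, and (9) with $A=\rho_s^{-1}B\setminus B$ and $\epsilon=\frac14$. The left side of (10) then differs from $h(u,f)$ by at most
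$$Ce^{s}\,\mathbb E\,e^{(u+\Xi)/4+(\Xi-u)/2}\le Ce^{\|f\|+Cs-u/4}. \tag{11}$$

We now remove $f$ from the right side of (10). Since $f(0)=0$, we have $\sup_B|f(\rho_s\cdot)|\le C\|f\|\rho_s^\alpha$. Also
$$|e^{-m}-e^{-m'}|\le C|\ln(m/m')|\,e^{-(m\wedge m')/2}.$$
By (9), removing $f$ costs at most $C_\epsilon e^{2\|f\|}\rho_s^\alpha e^{\epsilon u+2\epsilon^2s}$. For $u\ge0$, take $s$ to be a small multiple of $u$, and then take $\epsilon$ small. Together with (11), this gives
$$|h(u,f)-h(u)|\le Ce^{2\|f\|-\delta u}. \tag{12}$$
For $u<0$, (12) follows directly from (9).

Let $P_s=e^{s\partial_u^2}$. For $s\in[1,2]$ and $u\geq0$, equations (10)–(12) give $h=P_sh+O(e^{-\delta u})$. The function $\bar h=\int_1^2P_sh\,ds$ thus satisfies
$$\bar h=h+O(e^{-\delta u}),\qquad \bar h''=P_2h-P_1h=O(e^{-\delta u}).$$
So $h$ is affine up to $O(e^{-\delta u})$. Its slope is positive, because $h$ increases to $\mathbf Q[1]=\infty$. For $u<0$ the first claim is immediate from (9). The second claim follows from $h(u,f)\le h(u+\|f\|)$. ∎

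**Lemma 2.** *For all $u$,*
$$\mathbf Q\Big[e^{-e^{-u}\nu_+(B)}\big(\nu_+(N\setminus B)^{1/2}+\nu_-(N)^{1/2}\big)\Big]\le C\langle u\rangle.$$

*Proof.* For $x\in B_0$, define $s(x)$ by $3\rho_{s(x)}=\operatorname{dist}(x,\partial B_0)$. By (8), (10) and Lemma 1,
$$\mathbb E[\nu(B_0)e^{-\lambda\nu(B_0)}]\le\int_{B_0}\mathbf Q\big[e^{-\lambda\nu(\rho_{s(x)}B)}\big]dx\le C\int_{B_0}\big(\langle\ln\lambda\rangle+s(x)\big)dx.$$
Since $m\wedge e^u\le2e^u\int_0^{e^{-u}}me^{-\lambda m}d\lambda$, we get $T(u)\le C\langle u\rangle$. With (9), this handles the first term.

By (8), the second term is at most $C\,\mathbb E[(\nu_+(B_0)\wedge e^u)\,\nu_-(N+B_0)^{1/2}]$. The first factor increases with $Y$, and the second decreases.

Add to $Y$ an independent Gaussian constant whose variance is large enough to make all covariances non-negative. This changes the expectation of each factor, and of their product, by a bounded multiple. By Pitt's theorem [17], increasing functions of a Gaussian vector with non-negative covariances are non-negatively correlated. Apply it to regularised fields and truncated factors, and pass to the limit. The expectation is then at most $CT(u)\,\mathbb E\,\nu_-(N+B_0)^{1/2}$. ∎

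***Joint density of the two extremes.*** We prove Theorem 3. The diagonal and the boundary carry no mass, so let $x\ne y$ be interior points and $r=|x-y|$. Let $t$ be the least integer such that
$$20\rho_t\le\min\big(1,\,r,\,\operatorname{dist}(\{x,y\},\partial D)\big).$$
Write $X_t=S+Y_t$, with covariance $K_t$. Then $K_t(x,y)=\ell$. Put $B_x=x+\rho_tB$, $N_x=x+\rho_tN$ and $O=D\setminus(N_x\cup N_y)$.

*Step 1: separating the two points.* Let $w_O$ be $w$ with both masses restricted to $O$, and let
$$w_0=\exp\big(-e^{-a}\mu_+(B_x)-e^{-b}\mu_-(B_y)\big).$$
Then
$$\begin{aligned}0\le w_0w_O-w\le w_0\Big[&e^{-a/2}\big(\mu_+(N_x\setminus B_x)^{1/2}+\mu_+(N_y)^{1/2}\big)\\&+e^{-b/2}\big(\mu_-(N_y\setminus B_y)^{1/2}+\mu_-(N_x)^{1/2}\big)\Big].\end{aligned} \tag{13}$$

Given $X_t$, the measures on $B_x$, $B_y$ and $O$ are independent. This remains true when $x$ and $y$ range over small enough balls, so (8) applies at each of the two points. The measure $\mathbb E[\mu_+(dx)\mu_-(dy)w_0w_O]$ therefore has density
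$$\mathbb E\big[e^{X_t(x)-X_t(y)-2t}\,h(u_+,f_+)\,h(u_-,f_-)\,w_O\big],$$
where
$$u_+=a+2t-X_t(x),\qquad f_+=X_t(x+\rho_t\cdot)-X_t(x),$$
$$u_-=b+2t+X_t(y),\qquad f_-=X_t(y)-X_t(y+\rho_t\cdot).$$

Let $\widehat{\mathbb E}$ denote expectation with $X_t$ shifted by $\psi=K_t(\cdot,x)-K_t(\cdot,y)$. By Girsanov's theorem and (13), the function $H$ exists and
$$H\le H':=c_1^{-2}\,\widehat{\mathbb E}[h(u_+,f_+)h(u_-,f_-)w_O].$$
The shift turns $u_++c_0$ and $u_-+c_0$ into
$$U_+=a+\ell+c(x)-X_t(x),\qquad U_-=b+\ell+c(y)+X_t(y).$$
The norms $\|f_\pm\|$ keep uniformly Gaussian tails under the shift. Lemma 1 thus gives, on all of $D^2$,
$$H\le C(\langle a\rangle+t)(\langle b\rangle+t)\,\widehat{\mathbb E}[w_O^2]^{1/2}. \tag{14}$$

*Step 2: the local factors.* From now on $x,y$ lie in a compact subset of the interior. Then $r\asymp\rho_t$ and $\ell=2t+O(1)$. The function $\psi$ is bounded, and $X_t(x)-X_t(y)$ has uniformly Gaussian tails.

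Under $\widehat{\mathbb E}$, the variable $u_+$ is Gaussian with mean $a+2t+O(1)$ and variance $2t+O(1)$. For $0<\lambda\le\frac12$, therefore,
$$\widehat{\mathbb E}[e^{-2\lambda u_+}]^{1/2}\le Ce^{-\lambda(a+t)}, \tag{15}$$
and likewise for $u_-$ with $b$ in place of $a$.

Given $X_t$, each term in (13) factorises over $N_x$ and $N_y$. Apply Lemma 2 to the factor containing the square root and Lemma 1 to the other. Cauchy–Schwarz and (15) give
$$H'-H\le C(\langle a\rangle+t)(\langle b\rangle+t)\,e^{-(t+a\wedge b)/2}.$$
By Lemma 1 and (15), we may also replace each $h(u_\pm,f_\pm)$ in $H'$ by $c_1(u_\pm+c_0)$. The error has the same form, with $\delta$ in place of $\frac12$.

*Step 3: the distant field.* Outside the ball of radius $3r+\sqrt r$ around $x$, we have $1_O=1$ and $|\psi|\le Cr^\delta$. Hence, by (7),
$$\mathbb E\Big(\int|e^{\pm\psi}1_O-1|\,d\mu_\pm\Big)^{1/2}\le Cr^\delta .$$
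It follows that $\mathbb E|w_O(X+\psi)-w(X)|^2\le Cr^\delta e^{-(a\wedge b)/2}$. Collecting the errors,
$$|H-\mathbb E[U_+U_-w]|\le C\langle a\rangle\langle b\rangle r^\delta\big(e^{-\delta(a\wedge b)}+e^{-(a\wedge b)/2}\big).$$

For negative $a$ or $b$ we need a second bound. The set $O$ contains a ball of fixed radius, whose masses have all negative moments. By (14) and Cauchy–Schwarz, both $H$ and $|\mathbb E[U_+U_-w]|$ are at most
$$C_n(\langle a\rangle+t)(\langle b\rangle+t)(1\wedge e^{na})(1\wedge e^{nb})$$
for every $n$. The geometric mean of the two bounds gives
$$H=\mathbb E[U_+U_-w]+O\big(\langle a\rangle\langle b\rangle r^\delta\varepsilon(a,b)\big). \tag{16}$$

*Step 4: integration by parts.* Let $\pi=e^{-b}\mu_--e^{-a}\mu_+$ and $\bar\pi=e^{-b}\mu_-+e^{-a}\mu_+$. Write $K_t^x=K_t(x,\cdot)$. Differentiating the Girsanov formula gives
$$\mathbb E[X_t(x)w]=\mathbb E[\pi(K_t^x)w],$$
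$$\mathbb E[X_t(x)X_t(y)w]=\ell\,\Phi+\mathbb E\big[\big(\pi(K_t^x)\pi(K_t^y)-\bar\pi(K_t^xK_t^y)\big)w\big].$$

Recall that $w=e^{-\bar\pi(D)}$. For a ball $A$ of radius $\rho$, (7) and the negative moments give
$$\mathbb E[\bar\pi(A)^2w]^{1/2}\le C\,\mathbb E[(1\wedge\bar\pi(A))\,w^{1/2}]^{1/2}\le C\rho^\delta\varepsilon(a,b).$$
Outside the ball of Step 3, $K_t^x$ and $K_t^y$ differ from $K^x=K(x,\cdot)$ by $O(r^\delta)$. At a point $z$ inside it, they differ from $K^x$ by $O(t+|\ln|z-x||)$.

Summing over dyadic balls around $x$, we may therefore replace both kernels by $K^x$, with error $O(r^\delta\varepsilon)$. The same summation shows that
$$\Phi_1=\mathbb E[\pi(K^x)w],\qquad \Phi_2=\mathbb E\big[\big(\pi(K^x)^2-\bar\pi((K^x)^2)\big)w\big]$$
are $O(\varepsilon)$. Expanding $U_+U_-$ in (16) now gives (4). ∎

***Repulsion and tail ratio.*** Integrate (4) against $e^{-a-b}da\,db$. By Fubini's theorem,
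$$\iint e^{-a-b}\Phi=\mathbb Ee^{-\Delta},\qquad\iint(a+b)e^{-a-b}\Phi=\mathbb E[(\Delta+2)e^{-\Delta}].$$
This proves (5).

As $a\wedge b\to\infty$, (4) gives $H/ab\to1$ for interior $x\ne y$. By (14), $H/ab\le C(1+t)^2$, which is integrable on $D^2$. The factor $e^{-K}$ is bounded. So $e^{-K}H/ab\to e^{-K}$ in $L^1(D^2)$.

For the marginal, repeat Steps 1 and 2 with the single point $x$. The depth $t$ is now fixed, and $\widehat{\mathbb E}(1-w_O)^2=O(e^{-a/2})$. Thus, as $a\to\infty$,
$$\mathbb E[\mu_+(dx)e^{-e^{-a}Z_+}]=\sigma(x)\big(a+c(x)+o(1)\big)dx, \tag{17}$$
and this density is at most $C(\langle a\rangle+t)$. Each marginal density is therefore asymptotic to $ae^{-a}\int\sigma$. This proves the Corollary.

On the circle, the chaos can be normalised so that $1/Z_+$ is a standard exponential variable ([7]; [8, Corollary 2.5]). Then
$$\mathbb E[Z_+e^{-e^{-a}Z_+}]=a-2\gamma+o(1).$$
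Comparison with (17) gives $\sigma=1/2\pi$ and $c=-2\gamma$, so (5) becomes (1).

To obtain (2), average (4) over the positions, using $1-\Phi=O(e^{-(a\wedge b)/2})$. The average of $e^{-s\ell}$ is $\Gamma(1+2s)/\Gamma(1+s)^2$. The averages of $e^{-\ell}$, $\ell e^{-\ell}$ and $\ell^2e^{-\ell}$ are therefore $2$, $-2$ and $\frac{2\pi^2}3-4$. This gives (2), and Theorem 1 follows once Theorem 2 is proved.

Formula (2) can be compared with the sum over partitions in [12]. Up to terms divisible by $\epsilon_1^2$ or $\epsilon_2^2$, only the empty partition, single rows and single columns contribute to
$$S_1(-1+\epsilon_1,-1+\epsilon_2)=2-2\epsilon_1-2\epsilon_2+\big(\tfrac{2\pi^2}3-2\big)\epsilon_1\epsilon_2+\dots$$
Multiplying by $\Gamma(\epsilon_1)^2\Gamma(\epsilon_2)^2$ and inverting the double poles gives exactly the polynomial in (2). All four of its coefficients thus agree with the replica prediction.

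***Convergence of the lattice models.*** We prove Theorem 2. For the second family, condition on $S$ and absorb it into the test functions $f,g$ below. In both cases $V$ is then stationary, with variance $2L$ and $M\asymp e^L$ sites.

*Layers.* The field is a sum of independent stationary layers. These are the increments $Y_n-Y_{n-1}$, or the dyadic blocks of Fourier modes, with the last incomplete block merged into its predecessor. Let $2t_n$ be the variance of the first $n$ layers, and let $\kappa_n$ be the correlation function of the $n$-th. Then $t_n-t_{n-1}\asymp1$ and
$$|\kappa_n(z)-\kappa_n(z')|\le C|z-z'|/\rho_{t_n},\qquad|\kappa_n(z)|\le C\rho_{t_n}/|z|. \tag{18}$$
On the circle, the second bound follows from Abel summation.

Let $t_*$ be the $t_n$ nearest to $L/2$, and let $V_*$ be the corresponding partial sum. The measures
$$\hat\mu_\pm=\frac{\sqrt{t_*}}{M}\sum_ze^{\pm V_*(z)-t_*}\delta_z$$
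converge in probability to a constant multiple of the critical chaos.

To see this, first replace the sum by an integral, since $V_*$ oscillates by $o(1)$ on lattice cells. Then apply [18, Theorem 1.1]. It states that convergence in law to a non-atomic chaos is preserved when the covariances change by bounded amounts that tend to zero uniformly off the diagonal. Applied to the layers beyond the $n$-th, it gives convergence jointly with the first $n$ layers. The limit is a function of the layers, so the convergence holds in probability.

We also use Acosta's theorem [19]. In our normalisation, consider a Gaussian field on $n$ lattice points of the unit cube, with covariance $-2d\ln(|z-z'|\vee n^{-1/d})+O(1)$. For large $n$, the theorem applied to its multilinear interpolation gives
$$\mathbb P\big(|\max-2\ln n+\tfrac32\ln\ln n|\ge\lambda\big)\le Ce^{-c\lambda}. \tag{19}$$

*The comparison to be proved.* If $\beta=\infty$, replace it by $L^3$. This changes all maxima by $o(1)$ in probability. Set
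$$\eta=\ln^2L,\qquad m_0=2L-\tfrac32\ln L.$$
The symbol $\lesssim$ hides powers of $\ln L$, and *negligible* means smaller than every power of $1/L$. For Hölder functions $f,g$, put
$$W_+(v)=\exp\Big(-\sum_z e^{\beta(V+f-v)}\Big),\qquad W_-(v)=\exp\Big(-\sum_z e^{\beta(-V+g-v)}\Big),$$
and $\hat Z_+=\hat\mu_+(e^f)$, $\hat Z_-=\hat\mu_-(e^g)$.

Fix $C'$ and take $v,v'\in[m_0-C'\ln\ln L,\,2L+\eta]$. Let $A$ be $1$, $W_-(v')$ or $e^{-\hat Z_-}$. Let $\varphi$ be $1$ or a compactly supported Lipschitz function. With $W=A\,\varphi(\hat Z_+)W_+(v)$, define
$$I_1(z)=M\,\mathbb E\big[W\beta e^{\beta(V(z)+f(z)-v)}\big],\qquad I_2(z)=\sqrt{t_*}\,\mathbb E\big[We^{V_*(z)-t_*}\big].$$
We claim that $|I_1|,|I_2|\lesssim1$. We also claim that, for some $m\le m_0+C\ln\ln L$ depending only on the model and $\beta$,
$$I_1(z)=e^{f(z)+m-v}I_2(z)+O(L^{-1/5}). \tag{20}$$
Sites within $\rho_{t_*}$ of $\partial D$ are excluded from (20). They form a negligible fraction of all sites.

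*Decomposition around a site.* Translate the site to $0$, and let $\zeta_n$ be the value of the $n$-th layer there. Write
$$V=\sum_n\kappa_n\zeta_n+V^\perp,$$
and decompose $V_*$ in the same way. The remainders are independent of the $\zeta_n$. Define the *depth* $\tau(z)$ as $d\ln(1/|z|)$, truncated to $[0,L]$. By (18),
$$\operatorname{Cov}(V^\perp(z),V^\perp(z'))=2\tau(z-z')-2\,\tau(z)\wedge\tau(z')+O(1). \tag{21}$$

Interpolate the partial sums of the $\zeta_n$, placed at the times $t_n$, by independent Brownian bridges. Call the result $\mathcal B(s)$, and set
$$q(s)=v-f(0)-\mathcal B(s)-2(L-s).$$
Let $\mathbb E_1$ and $\mathbb E_2$ be the expectations tilted by $e^{V(0)-L}$ and $e^{V_*(0)-t_*}$. Under both, $q$ starts at $O(\eta)$ and is a Brownian motion of variance $2s$ until time $t_*$. After $t_*$ it has drift $0$ under $\mathbb E_1$ and drift $2$ under $\mathbb E_2$.

Let $W^\circ$ be $W$ with the site $0$ removed from $W_+$, and let $\chi(q)=\beta e^{(1-\beta)q}\exp(-e^{-\beta q})$. Then
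$$I_1=Me^{L+f(0)-v}\,\mathbb E_1[W^\circ\chi(q(L))],\qquad I_2=\sqrt{t_*}\,\mathbb E_2[W].$$
Note that $\chi\le\beta$ and $\int\langle q\rangle\chi(q)\,dq\le C$.

Except with negligible probability, $q$ oscillates by at most $3\eta$ on every interval of length $\eta$. Condition on such a path. Then $V(z)=\mathcal B(\tau(z))+V^\perp(z)+O(\eta)$. Let $\Theta$ be a large constant times $\eta$, and let $t_\circ=\sqrt L$. We record three consequences.

(a) By (21), the conditional mean of $M^{-1}\sum e^{\pm V(z)-L}$ over the sites of depth in $[s,s+1)$ is at most $e^{\pm\mathcal B(s)-2s+O(\eta)}$. This equals $e^{-q(s)+O(\eta)}$ for the plus sign, and is at most $e^{-s+O(\eta)}$ for the minus sign. The same bounds hold for $\hat\mu_\pm$, with depths truncated at $t_*$.

(b) If $q(s)\le-\Theta$ for some $s$, then $\mathbb E[|W^\circ|\mid q]$ is negligible. Indeed, apply (19) to $V^\perp$ on a cube whose side and distance from $0$ are both of order $\rho_s$. Except with negligible probability, some site in it has $V^\perp\ge2(L-s)-\eta$. At that site $V+f-v\ge\eta$. For a cube with boundedly many sites, the Gaussian tail bound replaces (19).

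(c) If $q>\Theta$ on $[t_\circ,t_*]$, then up to a negligible error
$$\mathbb E[W^\circ\mid q]=W^{\rm out}\big(q|_{[0,t_\circ]}\big)\,W^{\rm in}\big(q|_{[t_*,L]}\big).$$
Here $W^{\rm out}$ is bounded, and the function $W^{\rm in}\in[0,1]$ does not depend on $A,\varphi,f,v$ or the site.

To prove (c), call a site *outer* if $\tau\le t_\circ-\eta$, and *inner* if $\tau\ge t_*+\eta$. By (a), we may keep only outer sites in $A$ and $\hat Z_+$, and only outer and inner sites in $W_+$. All factors, as functions of the field values, have gradients of $\ell^1$ norm at most $CL^3$.

By (18), we may then drop the $\zeta_n$ with $t_n>t_\circ$ at outer sites. At inner sites we may replace $f$ by $f(0)$, and $\kappa_n$ by $1$ for $t_n\le t_*$. At an inner site, $V+f-v$ becomes
$$-q(t_*)-2(L-t_*)+\sum_{t_n>t_*}\kappa_n\zeta_n+V^\perp.$$

Finally, for outer $z$ and inner $z'$, every term $\kappa_n(z-z')-\kappa_n(z)\kappa_n(z')$ is $O(e^{-cL})$. This follows from the first bound of (18) when $t_n\le L/4$, and from the second otherwise. The outer and inner remainders thus have negligible covariances. The Gaussian covariance identity bounds the covariance of two functions by the largest such covariance times the $\ell^1$ norms of their gradients. This proves (c).

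*Proof of (20).* By (b), we may impose $q>-\Theta$ throughout. The reflection principle gives three estimates:

- The barrier is respected until $t_*$ with probability $\lesssim L^{-1/2}$.
- It is respected until $t_*$, with $\min_{[t_\circ,t_*]}q\le\Theta$, with probability $\lesssim t_\circ^{-1/2}L^{-1/2}=L^{-3/4}$.
- Whatever $q(t_*)$ is, the $\mathbb E_1$-mean of $\chi(q(L))1\{q>-\Theta\text{ on }[t_*,L]\}$ is $\lesssim L^{-1}$.

Since $Me^{L-v}\lesssim L^{3/2}$, these estimates give $|I_i|\lesssim1$. They also show that restricting to the event in (c) changes $I_i$ by $\lesssim L^{-1/4}$.

Let $G_i(\xi)$ be the $\mathbb E_i$-mean of all the factors that depend on $q|_{[t_*,L]}$, given $q(t_*)=\Theta+\xi$. Then $0\le G_1\lesssim L^{-1}$ and $0\le G_2\le1$. By (a) and the positive drift, $G_2\to1$ uniformly on $\xi\ge\Theta$.

Let $p$ be the centred Gaussian density of variance $2(t_*-t_\circ)$. Taylor's formula for the killed heat kernel gives
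$$p(\xi-\xi')-p(\xi+\xi')=-2\xi'p'(\xi)+O(\xi'^3L^{-3/2})\quad\text{in }L^1(d\xi).$$
Apply this with $\xi'=\max(q(t_\circ)-\Theta,0)$, whose third moment is $\lesssim L^{3/4}$. Put
$$J=\mathbb E_1[W^{\rm out}\xi'],\qquad\gamma_i=-2\int_0^\infty p'G_i\,d\xi.$$
Up to errors $\lesssim L^{-1/4}$,
$$I_1=Me^{L+f(0)-v}\gamma_1J,\qquad I_2=\sqrt{t_*}\,\gamma_2J.$$
Here $\gamma_1\lesssim L^{-3/2}$ and $\sqrt{t_*}\gamma_2\asymp1$. This proves (20), with $e^m=Me^L\gamma_1/(\sqrt{t_*}\gamma_2)$.

*Integration in $v$.* First take $A=\varphi=1$ and $f=0$. By (19) and Markov's inequality, $\mathbb EW_+(v)$ rises from $o(1)$ to $1-o(1)$ on $[m_0-\ln\ln L,\,2L+\eta]$. Its derivative is $M^{-1}\sum_zI_1(z)$. So (20) forces $m\ge m_0-C\ln\ln L$, and we may apply (20) on all of $[m,2L+\eta]$.

Now fix a compactly supported Lipschitz function $\varphi_0$, and set $\varphi_v(Z)=\varphi_0(Z)\exp((e^{m-v}-1)Z)$. By (20),
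$$\frac d{dv}\mathbb E[A\,\varphi_v(\hat Z_+)W_+(v)]=\frac1M\sum_z\big(I_1-e^{f+m-v}I_2\big)=O(L^{-1/5}).$$
Integrate over $[m,2L+\eta]$, and remove $\varphi_0$ using the tightness of $\hat Z_+$. This gives
$$\mathbb E\big[A\,(W_+(m)-e^{-\hat Z_+})\big]\to0.$$
Apply this with $A=W_-(m)$, and then to $-V$ with $A=e^{-\hat Z_+}$. After shifting $m$ by a constant, and averaging over $S$ for the second family,
$$\mathbb P\big(V+G_+/\beta+f\le m\text{ and }-V+G_-/\beta+g\le m\text{ at all sites}\big)\to\mathbb E\,e^{-\mu_+(e^f)-\mu_-(e^g)}.$$

By monotone approximation of step functions, the maxima over the cells of any finite grid converge jointly to those of the two Poisson processes. The limiting maxima have no ties, so the cells containing the two maximisers converge as well. Refining the grid proves Theorem 2. ∎

***Admissible fields.*** For the circle, choose a smooth $k$ with $\int k=0$. The periodised $Y$ has no constant mode. The $n$-th Fourier coefficient of its covariance is $(\pi|n|)^{-1}\int_0^{|n|}\hat k$. Since $\int_0^\infty\hat k=\pi$, this falls short of $1/|n|$ by a non-negative, rapidly decreasing sequence. That sequence defines a smooth field $S$.

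In $\mathbb R^d$, suppose that $K+2d\ln|x-y|$ is smooth near $D^2$. Suppose also that $K$ is non-degenerate: $K(\phi,\phi)>0$ for every non-zero $\phi\in H^{-d/2}$ supported in $D$. We adapt a compactness argument of [20]. Choose $k$ with $\hat k(\xi)\asymp\langle\xi\rangle^{-n}$ for a large $n$ [21]. Subtracting the covariance of $Y-Y_t$ from $K$ leaves the quadratic form
$$c_d\int_{|\xi|>1}|\xi|^{-d}\,\omega(\rho_t|\xi|)\,|\hat\phi(\xi)|^2d\xi+g_t(\phi,\phi).$$
Here $\omega(\lambda)$ is the fraction of $\int\hat k$ outside radius $\lambda$, and the kernels $g_t$ converge smoothly as $t\to\infty$.

Suppose this form takes negative values for all $t$. Choose $\phi_t$ supported in $D$ with first term equal to $1$ and $g_t(\phi_t,\phi_t)<-1$. The $\phi_t$ are bounded in $H^{-n/2}$. By Fatou's lemma, a weak limit $\phi$ lies in $H^{-d/2}$ and satisfies $K(\phi,\phi)\le0$. It is non-zero because $g_\infty(\phi,\phi)\le-1$, which contradicts non-degeneracy.

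For some $t$ the form is therefore a Lipschitz covariance. The field is then admissible, with kernel $k(\cdot/\rho_t)$.

***Conclusion.*** For admissible fields, the opposite extremes interact through the Coulomb weight $e^{-K(x,y)}$. At short distance each extreme contributes one further factor of $K(x,y)$, which produces the squared logarithm. At large heights these factors are dominated by the heights themselves, and the Coulomb weight alone fixes the positions and the tail ratio. In all these statements the size tends to infinity first. We have not found a closed form for the law of the angle away from the origin.

**References**

[1] J. Ding, R. Roy and O. Zeitouni, *Ann. Probab.* **45** (2017) 3886.

[2] T. Madaule, *Ann. Inst. H. Poincaré Probab. Stat.* **51** (2015) 1369; T. Madaule, R. Rhodes and V. Vargas, *Ann. Appl. Probab.* **26** (2016) 643.

[3] M. Biskup and O. Louidor, *Adv. Math.* **330** (2018) 589.

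[4] D. Carpentier and P. Le Doussal, *Phys. Rev. E* **63** (2001) 026110.

[5] J. Barral, A. Kupiainen, M. Nikula, E. Saksman and C. Webb, *Ann. Probab.* **43** (2015) 2205; M. D. Wong, arXiv:1912.02755.

[6] Y. V. Fyodorov and J.-P. Bouchaud, *J. Phys. A* **41** (2008) 372001.

[7] G. Remy, *Duke Math. J.* **169** (2020) 177.

[8] R. Chhaibi and J. Najnudel, arXiv:1904.00578.

[9] Y. V. Fyodorov and P. Le Doussal, *J. Stat. Phys.* **164** (2016) 190.

[10] X. Cao, A. Rosso, R. Santachiara and P. Le Doussal, *Phys. Rev. Lett.* **118** (2017) 090601.

[11] R. Stasiński, J. Berestycki and B. Mallein, *Ann. Inst. H. Poincaré Probab. Stat.* **57** (2021) 1786.

[12] X. Cao and P. Le Doussal, *EPL* **114** (2016) 40003.

[13] R. Rhodes and V. Vargas, *Ann. Probab.* **47** (2019) 3082.

[14] F. David, A. Kupiainen, R. Rhodes and V. Vargas, *Electron. J. Probab.* **22** (2017), no. 93.

[15] B. Duplantier, R. Rhodes, S. Sheffield and V. Vargas, *Ann. Probab.* **42** (2014) 1769; *Commun. Math. Phys.* **330** (2014) 283.

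[16] J. Junnila, E. Saksman and C. Webb, *Ann. Appl. Probab.* **29** (2019) 3786; E. Powell, *Critical Gaussian multiplicative chaos: a review*, arXiv:2006.13767.

[17] L. D. Pitt, *Ann. Probab.* **10** (1982) 496.

[18] J. Junnila and E. Saksman, *Electron. J. Probab.* **22** (2017), no. 11.

[19] J. Acosta, *Electron. J. Probab.* **19** (2014), no. 90, Theorem 1.1.

[20] J. Aru, A. Jego and J. Junnila, *Probab. Theory Relat. Fields* **184** (2022) 749.

[21] H. Wendland, *J. Approx. Theory* **93** (1998) 258.
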